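\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand*{\trans}{^{\top}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\Ot}{\widetilde O}
\newcommand*{\MM}{\mathcal M}

\title{Componentwise backward stable solution of linear systems in randomized subcubic time from normwise Ozaki matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ozaki scheme delivers a normwise accurate matrix product at a cost fixed in advance, whereas its cost for componentwise accuracy grows with the exponent range of the data.
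We show that normwise products are enough to solve linear systems with a small componentwise backward error, and that this can be done in subcubic time.
Let \(A\) be any structurally nonsingular \(n\times n\) matrix, and let the entries of \(A\) and \(b\) have \(p\)-bit significands and exponents in \([-W,W]\).
We give a Las Vegas algorithm that returns a vector \(\hat x\), with \(p\)-bit significands and unrestricted exponents, such that \((A+\Delta A)\hat x=b\) and \(\abs{\Delta A}\leq2^{1-p}\abs{A}\).
Its expected cost is \(p\,n^{2.686}\) bit operations, up to factors polylogarithmic in \(p\) and \(W\), and it depends on no condition number or growth factor.
Every \(O(n^\omega)\) multiplication algorithm with \(\omega<3\), including Strassen's, gives a subcubic bound.
The method adds a random border to a slightly perturbed copy of \(A\) and removes it in stages, rescaling after each stage.
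A bound on one determinant limits the total precision that these stages need.
The result is asymptotic, and we make no claim about practical speed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Current accelerators multiply matrices of short numbers far faster than matrices in double precision.
The Ozaki scheme~\cite{Ozaki2012} and its modular version, Ozaki-II~\cite{OzakiII}, exploit this by reducing an accurate product to exact products of short numbers.
Both work in fixed point, relative to the largest entry of each row or column.
A normwise error bound therefore costs a number of products that is known beforehand.
For a componentwise bound, the number grows with the spread of the exponents~\cite{ADFMT,BCG,Schwarz}.

Carson and Ma~\cite{CM1,CM2} carry this distinction over to block LU factorization.
They give a normwise strategy with a fixed number of splits, and a componentwise strategy whose backward error is bounded by a multiple of \(\abs{\hat L}\abs{\hat U}\).
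In~\cite{CM1}, the latter falls back on ordinary multiplication when too many splits would be needed.
They also observe that what finally matters is the computed solution, so that imposing the same accuracy on every product may be wasteful.
We follow this observation and ask whether a componentwise stable \emph{solution} needs componentwise accurate products at all.

The appropriate requirement is that of Oettli and Prager~\cite{OP}.
With \(u\) the unit roundoff, we ask for a vector \(\hat x\) such that
\begin{equation} \label{eq:goal}
    (A+\Delta A)\hat x=b,\qquad\abs{\Delta A}\leq2u\abs{A},
\end{equation}
or equivalently \(\abs{b-A\hat x}\leq2u\abs{A}\abs{\hat x}\).
This preserves every zero of \(A\) and is invariant under row and column scaling.
It is much stronger than a bound in terms of \(\abs{\hat L}\abs{\hat U}\).
For a standard example, let \(\alpha\geq16/u\) be a power of two and take
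\[
    A=\begin{bmatrix}2&\alpha\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}\alpha\\2\end{bmatrix}.
\]
LU factorization with partial pivoting forms all its products exactly, but it returns \(\hat x=(0,1)\trans\), whose componentwise backward error is of order one.

The classical routes to~\eqref{eq:goal} are conditional.
Skeel identified a scaling that makes Gaussian elimination stable in this sense, but it depends on the unknown solution~\cite{Skeel79}.
Iterative refinement succeeds if \(A\) is not too ill conditioned and the entries of \(\abs{A}\abs{x}\) do not vary too widely~\cite{ADD,Skeel80}, \cite[Chapter~12]{Higham}.
Fast matrix multiplication adds a further obstacle, since componentwise stable bilinear algorithms need \(n^3\) multiplications~\cite{Miller}.
The guarantees of the fast solvers in~\cite{DDH,Kelner} are normwise.
Fast entrywise accurate solvers are available for diagonally dominant \(M\)-matrices~\cite{FGY,GNY}.
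For a general nonsingular matrix one can solve exactly and then round.
If the exponents lie in \([-W,W]\) and \(u=2^{-p}\), this takes about \(n^\omega(p+W)\) bit operations~\cite{Storjohann}, which is exponential in the length of the exponent field.

We prove that~\eqref{eq:goal} can be attained in subcubic time with only a polylogarithmic dependence on \(W\).
The only assumption on \(A\) is that it is structurally nonsingular, that is, some permutation of its rows gives a diagonal without zeros.
Every nonsingular matrix has this property.
If matrices of order \(n\) can be multiplied in \(O(n^\omega)\) operations, our algorithm takes an expected number of
\begin{equation} \label{eq:intro-cost}
    \Ot\bigl(p\,n^{3-(3-\omega)^2/(4-\omega)}\bigr)
\end{equation}
bit operations, where \(\Ot\) hides factors polylogarithmic in \(n\), \(p\), and \(W\).
With fast rectangular multiplication, the exponent drops below \(2.686\).
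Every matrix product in the algorithm needs only normwise accuracy.
We know of no earlier subcubic bound for~\eqref{eq:goal} on general matrices with an arbitrary exponent range.

The result has several restrictions.
The algorithm is randomized, although its output is always correct.
As in the standard model of floating point arithmetic, intermediate results and \(\hat x\) are not subject to overflow or underflow.
Some thin products use many more than \(p\) bits, and their cost is included in~\eqref{eq:intro-cost}.
Finally, the gain over exact solution concerns wide exponent ranges: for \(W\) below roughly \(p\,n^{0.31}\), the bound of~\cite{Storjohann} is smaller than ours.

The main task is to find a diagonal scaling under which a slightly perturbed copy of \(A\) is well conditioned.
Such a scaling can be read off from a solution, but computing a solution requires the scaling.
We break this circle with a sequence of bordered matrices, in which a solve with one matrix yields the scaling of the next smaller one.
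While the border has width about \(s\), half of it can be removed at once with about \(pn/s\) bits, in products that have only \(O(s)\) columns.
When the border has become thin, we remove its rows and columns one at a time, with a refinement procedure that does not need long numbers.

Several ingredients have earlier sources.
Cheung and Cucker~\cite{CC} proved that random perturbations make componentwise condition numbers small, and Lemma~\ref{lem:smooth} is a version of their argument for relative perturbations.
The initial scaling is that of Olschowka and Neumaier~\cite{ON}, and the passage from a solution to a scaling goes back to Bauer and Skeel~\cite{Bauer,Skeel79}.
Random bordering has been used for preconditioning by Pan and Qian~\cite{PQ}, and Clarkson~\cite{Clarkson} charges precision to a determinant.
Our refinement procedure is related to the threshold decay method of Ghadiri, Nguyen, and Yang~\cite{GNY}, which is designed for \(M\)-matrices.
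The balance between many shallow and few deep steps is familiar from matching algorithms~\cite{GT}.

Section~\ref{sec:kernels} collects the normwise kernels.
Section~\ref{sec:refinement} obtains a componentwise accurate solution from a normwise approximate inverse, and Section~\ref{sec:scaling} develops the two strategies for computing scalings.
The solver and the main theorem are in Section~\ref{sec:solver}.

Submatrices are written in MATLAB style.
The symbol \(\norm{\cdot}\) denotes the \(\infty\)-norm, absolute values and inequalities between matrices are entrywise, and logarithms are to base two.
We assume that \(n\geq2\), \(W\geq2\), and \(p\geq3\), and we set \(u=2^{-p}\).

\section{Normwise kernels based on the Ozaki scheme}
\label{sec:kernels}

Fix \(\omega\in[2,3]\) such that two matrices of order \(m\) can be multiplied in \(O(m^\omega)\) operations.
Fix also a power of two \(r\leq n\), and let \(\MM(n,r)\geq n^2\) operations suffice to multiply an \(n\times n\) matrix by an \(n\times r\) matrix.
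In both cases we mean the usual recursive bilinear algorithms with rational coefficients.
All matrices below have at most \(3n\) rows and columns.
Some have real entries, of which an algorithm reads only as many leading bits as it needs.

\subsection{Products and inverses}

\begin{lemma} \label{lem:kernels}
Let \(h\geq\log n\).
\begin{enumerate}
\item[(a)] Let the entries of \(X\in\mathbb R^{m\times m}\) and \(Y\in\mathbb R^{m\times s}\) be at most \(2^h\) in modulus.
Then \(XY\) can be computed with an error of norm at most \(2^{-h}\) in \(\Ot(h\lceil s/r\rceil\MM(n,r))\) bit operations.
For \(s\leq m\), the bound \(\Ot(hm^\omega)\) also holds.
\item[(b)] If \(B\in\mathbb R^{m\times m}\) and \(\norm{B},\norm{B^{-1}}\leq2^h\), then a matrix \(H\) with \(\norm{H-B^{-1}}\leq2^{-h}\) can be computed in \(\Ot(hm^\omega)\) bit operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Ozaki-II scheme~\cite{OzakiII} with moduli of growing size.
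Round both factors to fixed point numbers with \(O(h)\) bits, and multiply the resulting integer matrices modulo \(O(h)\) primes of \(O(\log h)\) bits.
Primes that divide a denominator of the bilinear algorithm are skipped.
Fast Chinese remaindering takes \(\Ot(h)\) bit operations per entry.

Part (b) is the logarithmically stable inversion of~\cite[Section~3]{DDH}, which we recall.
The spectrum of \(S=B\trans B\) lies in \([1/\Lambda,\Lambda]\), where \(\Lambda=m4^h\), and so do the spectra of its leading blocks and Schur complements.
Invert \(S\) by \(2\times2\) block elimination with two recursive calls, symmetrizing their inputs and outputs.
All matrices in one step have norm \(\Lambda^{O(1)}\).
If each product has error at most \(\delta\), then the error at order \(k\) satisfies \(e(k)\leq\Lambda^{O(1)}(e(\lceil k/2\rceil)+\delta)\), as long as the errors are small enough to keep the spectra in \([1/(2\Lambda),2\Lambda]\).
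Hence \(\delta=\Lambda^{-O(\log m)}\) is sufficient, and we multiply the computed \(S^{-1}\) by \(B\trans\).
\end{proof}

\subsection{Solving to many digits}

If \(B\) is well conditioned, a few systems can be solved to high accuracy without inverting \(B\) to that accuracy.
We use a recursive form of iterative refinement, in the spirit of~\cite{Kielbasinski}.

\begin{lemma} \label{lem:digits}
Let \(\norm{B}\leq1\) and \(\norm{B^{-1}}\leq\kappa\), where \(\kappa\geq n\).
Let \(F\) have \(s\) columns and entries of modulus at most one, and let \(h\geq\log\kappa\).
Then a matrix \(Y\) for which all entries of \(F-BY\) are at most \(2^{-h}\) in modulus can be computed in
\[
    \Ot\bigl(n^\omega\log\kappa+h\lceil s/r\rceil\MM(n,r)\bigr)
\]
bit operations.
\end{lemma}

\begin{proof}
Let \(k_0=\lceil\log\kappa\rceil\), and compute \(H\) with \(\norm{H-B^{-1}}\leq2^{-k_0-3}\).
For \(k=2^jk_0\), we define a procedure \(G(F,k)\) whose result has residual entries at most \(2^{-k-2}\).
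For \(k=k_0\), it returns \(HF\), computed with error at most \(2^{-k_0-3}\).
For \(k>k_0\), it computes \(Y_1=G(F,k/2)\) and an approximation \(F'\) of \(2^{k/2+1}(F-BY_1)\) with error at most \(2^{-k/2-2}\).
The entries of \(F'\) are at most one in modulus, and the procedure returns
\[
    Y_1+2^{-k/2-1}G(F',k/2).
\]
The residual entries are then at most \(2^{-k/2-1}(2^{-k/2-2}+2^{-k/2-2})=2^{-k-2}\).

The entries of every result are at most \(2\kappa\) in modulus and have \(O(k)\) bits.
Apart from its recursive calls, a call with parameter \(k\) therefore needs one product with \(O(k)\) bits.
Starting from the first \(k\geq h\), there are \(O(h/k)\) calls with each parameter \(k\), and Lemma~\ref{lem:kernels} gives the bound.
\end{proof}

\section{Componentwise accuracy from a normwise inverse}
\label{sec:refinement}

The entries of a solution may span so many orders of magnitude that Lemma~\ref{lem:digits} is too expensive for resolving the small ones.
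Algorithm~\ref{alg:refine} resolves them in decreasing order of size, using short floating point numbers.
It closes a row once the residual in that row has become negligible, and it closes a column once the corresponding entry of \(\hat x\) has settled.
As a result, each column of \(B\) and of the approximate inverse \(H\) is used only a bounded number of times.

\begin{algorithm}[t]
\caption{Thresholded refinement}
\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE \(B\), \(c\), an approximate inverse \(H\), and a small power of two \(\gamma\)
\ENSURE \(\hat x\approx B^{-1}c\)
\STATE \(\hat x\leftarrow0\), \(z\leftarrow0\), \(w\leftarrow\abs{c}\), \(d\leftarrow c\)
\WHILE{\(d\neq0\)}
    \STATE \(\tau\leftarrow\norm{d}\)
    \STATE Call row \(i\) closed if \(w_i\geq\tau/\gamma\), and column \(j\) closed if \(z_j\geq\tau/\gamma^3\). The others are open.
    \STATE \(d_i\leftarrow0\) for every closed row \(i\) \label{line:drop}
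    \STATE \(I\leftarrow\{i:\abs{d_i}\geq\gamma^2\tau\}\), \quad \(y\leftarrow H_{:,I}\,d_I\)
    \STATE \(J\leftarrow\{j\text{ open}:\abs{y_j}\geq\gamma\tau\}\)
    \STATE \(\hat x_J\leftarrow\hat x_J+y_J\), \quad \(z_J\leftarrow z_J+\abs{y_J}\), \quad \(w\leftarrow w+\abs{B_{:,J}}\abs{y_J}\)
    \STATE \(d_i\leftarrow d_i-B_{i,J}\,y_J\) for every open row \(i\)
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:refine}
Let \(B\in\mathbb R^{m\times m}\) and \(x=B^{-1}c\) satisfy
\begin{equation} \label{eq:refine-hyp}
    \norm{B}\leq1,\qquad\norm{B^{-1}}\leq\kappa,\qquad\abs{B^{-1}}\abs{B}\abs{x}\leq\kappa\abs{x}.
\end{equation}
Let \(0<\delta\leq1/4\), let \(\gamma\) be the largest power of two not exceeding \(\delta/(200\kappa^2)\), and assume that \(\norm{H-B^{-1}}\leq\gamma^2/2\).
Then Algorithm~\ref{alg:refine}, run with significands of \(O(\log(m\kappa/\delta))\) bits, stops after \(O(m^2)\) floating point operations and returns \(\hat x\) with \(\abs{\hat x-x}\leq\delta\abs{x}\).
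\end{theorem}

\begin{proof}
Choose the precision so that any sum of at most \(10m\) products has an error of at most \(\gamma^3\) times the sum of the moduli of its terms.
This includes the rounding of \(B\) and \(c\).
We show below, by induction on the iterations, that each column enters \(J\) at most eight times, so that all sums in the algorithm are of this kind.
In the proof, \(\hat x\), \(z\), and \(w=\abs{c}+\abs{B}z\) denote the exact sums formed from the computed corrections \(y_j\).
The computed \(z\) and \(w\) agree with these to within a factor of two.

We first show that \(\tau\) decreases.
After Line~\ref{line:drop} we have \(\norm{d}\leq\tau\), and the entries of \(d\) outside \(I\) are below \(\gamma^2\tau\).
Hence
\begin{equation} \label{eq:y}
    \norm{y-B^{-1}d}\leq2\kappa\gamma^2\tau\leq\frac{\gamma\tau}{8},\qquad\norm{y}\leq2\kappa\tau.
\end{equation}
For an open row \(i\),
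\[
    d_i-B_{i,J}y_J=\bigl(B(B^{-1}d-y)\bigr)_i+\sum_{j\notin J,\ j\text{ open}}B_{ij}y_j+\sum_{j\text{ closed}}B_{ij}y_j.
\]
The first two terms are at most \(\gamma\tau/8\) and \(\gamma\tau\) in modulus.
For the third, we use \((\abs{B}z)_i\leq w_i\leq2\tau/\gamma\) and \(z_j\geq\tau/(2\gamma^3)\) for closed \(j\).
These give \(\sum_{j\text{ closed}}\abs{B_{ij}}\leq4\gamma^2\), so the third term is at most \(8\kappa\gamma^2\tau\leq\gamma\tau/8\).
The rounding error of the update is at most \(\gamma^3(1+2\kappa)\tau\leq\gamma\tau/8\).
The next value of \(\tau\) is therefore at most \(2\gamma\tau\leq\gamma^{1/2}\tau\).
Since \(w\) and \(z\) never decrease, closed rows and columns stay closed.

We next count the operations.
If \(j\in J\), then \(z_j\geq\gamma\tau\) from then on, and column \(j\) is closed eight iterations later.
If \(\abs{d_i}\geq\gamma^2\tau\) at the start of an iteration, then \(w_i\geq\gamma^2\tau/2\), and row \(i\) is also closed eight iterations later.
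Each iteration has at least one such row.
Thus there are \(O(m)\) iterations, and the sizes of all sets \(I\) and \(J\) add up to \(O(m)\).
An iteration costs \(O(m(1+\abs{I}+\abs{J}))\) operations, so the total is \(O(m^2)\).

We now bound the discarded residual \(e=c-B\hat x-d\).
In an open row it consists of rounding errors, so \(\abs{e_i}\leq\gamma^3w_i\).
If row \(i\) is first closed at the scale \(\tau\), then \(\tau\leq2\gamma w_i\).
Closing the row adds at most \(\tau\) to \(\abs{e_i}\), and by~\eqref{eq:y} all subsequent corrections add at most \(2\kappa\tau/(1-2\gamma)\).
Consequently, at all times,
\begin{equation} \label{eq:discard}
    \abs{e}\leq8\kappa\gamma\,(\abs{c}+\abs{B}z).
\end{equation}

Finally, we prove by induction that \(\abs{x-\hat x}\leq\abs{x}\) and that every correction applied to \(\hat x_j\) is at most \(2\abs{x_j}\) in modulus.
These statements imply \(z\leq16\abs{x}\).
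Together with \(\abs{c}\leq\abs{B}\abs{x}\), \eqref{eq:refine-hyp}, and~\eqref{eq:discard}, this gives
\begin{equation} \label{eq:effect}
    \abs{B^{-1}e}\leq136\kappa^2\gamma\abs{x}\leq0.68\,\delta\abs{x}\leq\abs{x}/4.
\end{equation}
For \(j\in J\), \eqref{eq:y} and the identity \(B^{-1}d=x-\hat x-B^{-1}e\) yield
\[
    \abs{x_j-\hat x_j-y_j}\leq\abs{x_j}/4+\abs{y_j}/8.
\]
It follows that \(\abs{y_j}\leq\frac87\cdot\frac54\abs{x_j}\leq2\abs{x_j}\), and that the new error is at most \(\abs{x_j}/2\).
This completes the induction.
On exit \(d=0\), so \(x-\hat x=B^{-1}e\) is bounded by~\eqref{eq:effect}.
The rounding errors in summing \(\hat x\) add at most \(16\gamma^3\abs{x}\).
\end{proof}

\begin{remark} \label{remark:invariant}
The last condition in~\eqref{eq:refine-hyp} is invariant under row and column scaling of the system, and it allows \(x\) to have zero entries.
A random perturbation will provide this condition.
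The first two conditions are the ones for which a scaling has to be found.
\end{remark}

\section{Strategies for computing the scaling}
\label{sec:scaling}

\subsection{A randomly bordered matrix}
\label{subsec:border}

Give each nonzero entry of \(A\) the weight \(\lfloor\log\abs{A_{ij}}\rfloor\), and let the permutation \(\Pi\) move a perfect matching of maximum weight to the diagonal.
Integer dual variables of this assignment problem give diagonal matrices \(D_1\) and \(D_2\) of powers of two such that \(\bar A=D_1\Pi AD_2\) satisfies
\begin{equation} \label{eq:assignment}
    \abs{\bar A_{ij}}\leq1/2,\qquad\abs{\bar A_{ii}}\geq1/4.
\end{equation}
The matching can be computed in \(O(n^{5/2}\log(nW))\) operations on integers of \(O(\log(nW))\) bits~\cite{GT}.
The dual variables are shortest path distances and can be computed within the same bound~\cite{Goldberg}.

Let \(\nu=3n\) and \(\varepsilon=u/4\).
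Let \(\bar N\) be the \(\nu\times\nu\) matrix whose leading block is \(\bar A\) and whose other entries are all \(1/2\).
Define
\begin{equation} \label{eq:N}
    N_{ij}=\bar N_{ij}(1+\varepsilon\xi_{ij}),
\end{equation}
where the \(\xi_{ij}\) are independent and uniform on \([-1,1]\).
Their bits are drawn when they are first needed.
All entries of \(N\) are at most \(1\) in modulus, its diagonal entries are at least \(1/8\), and its border entries are at least \(1/4\).
We write
\[
    N_m=N_{1:m,1:m},\qquad a^{(m)}=N_{1:m,m+1},\qquad x^{(m)}=N_m^{-1}a^{(m)},\qquad c=D_1\Pi b,
\]
and \(e_m\) for the last unit vector of length \(m\).
Finally, let \(T\) be the smallest power of two with \(T\geq64\nu^4/\varepsilon\), and set
\[
    K=T^2,\qquad\kappa=16K.
\]
Note that \(\log\kappa=O(p+\log n)\).

\begin{lemma} \label{lem:smooth}
Let \(f\) be a polynomial of degree at most one in each entry of \(N\), and let \(a\) be one of these entries.
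Then \(\abs{a\,\partial f/\partial a}\leq T\abs{f}\) with probability at least \(1-2/(\varepsilon T)\).
\end{lemma}

\begin{proof}
Fix the other entries, and write \(f=\alpha a+\beta\) and \(a=\bar a(1+\varepsilon\xi)\).
The inequality is trivial if \(\alpha\bar a=0\).
Otherwise, its failure implies \(\abs{1+\varepsilon\xi+\beta/(\alpha\bar a)}<2/T\), which confines \(\xi\) to an interval of length \(4/(\varepsilon T)\).
\end{proof}

The next lemma is the basis of the cost analysis.
A single matrix \(N_m\) may have a condition number that is exponential in \(n\), but~\eqref{eq:budget} shows that this cannot happen for many \(m\).

\begin{lemma} \label{lem:good}
With probability at least \(9/10\), all matrices \(N_m\) are nonsingular and the following statements hold.
\begin{enumerate}
\item[(a)] The inequality \(\abs{N_m^{-1}}\abs{N_m}\abs{x}\leq K\abs{x}\) holds for \(x=x^{(m)}\) with \(n\leq m<\nu\), for \(x=N_m^{-1}e_m\) with \(n\leq m\leq\nu\), and for \(x=N_n^{-1}c\) with \(m=n\).
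\item[(b)] For \(n\leq m<\nu\) and all \(j\), we have \(\norm{N_m^{-1}}\geq1\) and \(1/K\leq\abs{x^{(m)}_j}\leq\norm{N_m^{-1}}\).
\item[(c)] The norms of the inverses satisfy
\begin{equation} \label{eq:budget}
    \sum_{m=n}^{\nu-1}\log\norm{N_m^{-1}}\leq6n\log K.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the determinants \(f_m=\det N_m\), \(1\leq m\leq\nu\), together with the numerators in Cramer's rule for all systems in (a).
These are at most \(3\nu^2\) polynomials, each of degree at most one in every entry of \(N\).
By Lemma~\ref{lem:smooth}, with probability at least \(1-6\nu^4/(\varepsilon T)\geq9/10\),
\begin{equation} \label{eq:event}
    \abs{a\,\partial f/\partial a}\leq T\abs{f}
\end{equation}
for all these polynomials \(f\) and all entries \(a\).
We assume~\eqref{eq:event} from now on.
Taking \(f=f_m\) and \(a=N_{mm}\), with \(f_0=1\), gives \(\abs{f_m}\geq\abs{f_{m-1}}/(8T)\).
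Hence every \(N_m\) is nonsingular, and \(\abs{f_n}\geq(8T)^{-n}\).

Let \(X=N_m^{-1}\).
For (a), write \(x_j=g/f_m\), where \(g\) is the numerator in Cramer's rule.
For \(s,t\leq m\) we have \(\partial x_j/\partial N_{st}=-X_{js}x_t\).
The quotient rule and~\eqref{eq:event} give \(\abs{X_{js}N_{st}x_t}\leq2T\abs{x_j}\).
Summing over \(s\) and \(t\) proves (a), because \(2\nu^2T\leq K\).

For (b), apply~\eqref{eq:event} to the numerator of \(x_j^{(m)}\) and the entry \(a_i^{(m)}\).
Since \(\partial x_j^{(m)}/\partial a_i^{(m)}=X_{ji}\) and \(\abs{a_i^{(m)}}\geq1/4\), we obtain
\begin{equation} \label{eq:X-by-x}
    \abs{X_{ji}}\leq4T\abs{x_j^{(m)}}.
\end{equation}
From \(\sum_iX_{ji}N_{ij}=1\) we get \(\sum_i\abs{X_{ji}}\geq1\).
Thus \(\norm{X}\geq1\) and \(\abs{x_j^{(m)}}\geq1/(4\nu T)\geq1/K\).
The upper bound follows from \(\norm{a^{(m)}}\leq1\).

For (c), consider the pivot \(f_{m+1}/f_m=N_{m+1,m+1}-N_{m+1,1:m}\,x^{(m)}\).
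Applying~\eqref{eq:event} to \(f_{m+1}\) and the entry \(N_{m+1,j}\) gives \(\abs{x_j^{(m)}}\leq4T\abs{f_{m+1}/f_m}\).
Together with~\eqref{eq:X-by-x}, this yields
\[
    \norm{N_m^{-1}}\leq16\nu T^2\abs{f_{m+1}/f_m}.
\]
The product over \(m\) telescopes.
Since \(\abs{f_\nu}\leq\nu^\nu\) and \(128\nu^2\leq T\),
\[
    \prod_{m=n}^{\nu-1}\norm{N_m^{-1}}\leq(16\nu T^2)^\nu\,\nu^\nu\,(8T)^\nu\leq T^{4\nu}=K^{6n}.
    \qedhere
\]
\end{proof}

For the rest of this section, we assume that the conclusions of Lemma~\ref{lem:good} hold.
We say that order \(m\) is \emph{resolved} if we know every entry of \(x^{(m)}\) with a relative error of at most \(1/4\).

\begin{lemma} \label{lem:scale}
If order \(m\) is resolved, then in \(O(m^2)\) floating point operations we can compute diagonal matrices \(R\) and \(C\) of powers of two such that
\[
    \norm{RN_mC}\leq1,\qquad\norm{(RN_mC)^{-1}}\leq\kappa,\qquad\norm{R}\leq16K,\qquad\norm{C}\leq2\norm{N_m^{-1}}.
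\]
\end{lemma}

\begin{proof}
Choose a vector \(v\) of powers of two with \(\abs{x^{(m)}}/2\leq v\leq2\abs{x^{(m)}}\), and let \(C=\diag(v)\).
Choose \(R\) such that \(1/4\leq R_{ii}(\abs{N_m}v)_i\leq1\).
Then \(\norm{RN_mC}\leq1\), and Lemma~\ref{lem:good}(a) gives
\[
    \norm{(RN_mC)^{-1}}\leq4\max_j\frac{(\abs{N_m^{-1}}\abs{N_m}v)_j}{v_j}\leq16K.
\]
The last two bounds follow from Lemma~\ref{lem:good}(b) and \((\abs{N_m}v)_i\geq v_i/8\geq1/(16K)\).
\end{proof}

Both of the strategies below rest on the following identity.
Let \(m<m'\), let \(E\) consist of the last \(m'-m\) columns of the identity matrix of order \(m'\), and partition \(Y=N_{m'}^{-1}E\) into its first \(m\) rows \(Y_1\) and its remaining rows \(Y_2\).
Then \(Y_2^{-1}\) is the Schur complement of \(N_m\) in \(N_{m'}\), and \(N_mY_1+N_{1:m,m+1:m'}Y_2=0\).
Therefore,
\begin{equation} \label{eq:peel}
    x^{(m)}=-Y_1\,(Y_2^{-1})_{:,1}.
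\end{equation}

\subsection{Removing one row and column}

If \(m'=m+1\), then \(Y_2\) is a scalar and~\eqref{eq:peel} involves no subtraction.
A solution with small relative errors is then enough, however ill conditioned \(N_m\) may be.

\begin{lemma} \label{lem:single}
Let \(n\leq m<\nu-1\).
If order \(m+1\) is resolved, then order \(m\) can be resolved in \(\Ot(pn^\omega)\) bit operations.
\end{lemma}

\begin{proof}
Form \(B=RN_{m+1}C\) by Lemma~\ref{lem:scale}.
By Lemma~\ref{lem:good}(a) and Remark~\ref{remark:invariant}, the system with matrix \(B\) and right-hand side \(Re_{m+1}\) satisfies~\eqref{eq:refine-hyp}.
Compute \(H\) by Lemma~\ref{lem:kernels}(b) with \(h=O(\log\kappa)\), and run Algorithm~\ref{alg:refine} with \(\delta=1/16\).
After multiplication by \(C\), this gives all entries of \(Y=N_{m+1}^{-1}e_{m+1}\) with relative errors at most \(1/16\).
The quotients \(-Y_1/Y_2\) then have relative errors below \(1/4\).
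\end{proof}

\subsection{Removing a block}

For a larger block, \eqref{eq:peel} may involve severe cancellation.
We overcome it with extra digits, which are needed only for a few right-hand sides and one small inversion.

\begin{lemma} \label{lem:block}
Let \(n\leq m<m'<\nu\) and \(t=m'-m\), and suppose that a bound \(\Lambda\geq\max\{K,\norm{N_m^{-1}},\norm{N_{m'}^{-1}}\}\) is given.
If order \(m'\) is resolved, then order \(m\) can be resolved in
\[
    \Ot\Bigl(pn^\omega+\bigl(\lceil t/r\rceil\MM(n,r)+t^\omega\bigr)\log\Lambda\Bigr)
\]
bit operations.
\end{lemma}

\begin{proof}
Form \(B=RN_{m'}C\) by Lemma~\ref{lem:scale}, so that \(Y=CB^{-1}RE\).
Apply Lemma~\ref{lem:digits} to \(F=RE/(16K)\).
Since \(\norm{C}\leq2\Lambda\) and \(\norm{B^{-1}}\leq16\Lambda\), a choice \(h=O(\log\Lambda)\) gives \(\hat Y\) with \(\norm{\hat Y-Y}\leq\Lambda^{-10}\).

We have \(\norm{Y}\leq\Lambda\), and the Schur complement satisfies \(\norm{Y_2^{-1}}\leq\nu+\nu^2\Lambda\leq\Lambda^2\).
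Hence \(\norm{\hat Y_2^{-1}-Y_2^{-1}}\leq2\Lambda^{-6}\).
Invert \(\hat Y_2\) with error at most \(\Lambda^{-6}\) by Lemma~\ref{lem:kernels}(b), and evaluate~\eqref{eq:peel} with a further error of at most \(\Lambda^{-6}\).
The total error is at most
\[
    3\Lambda^{-5}+2\Lambda^{-8}+\Lambda^{-6}\leq\frac{1}{4K}.
\]
By Lemma~\ref{lem:good}(b), this is a relative error of at most \(1/4\) in every entry of \(x^{(m)}\).
\end{proof}

\section{The componentwise stable solver}
\label{sec:solver}

Algorithm~\ref{alg:solver} removes blocks until the border has width less than \(2r\), and then removes single rows and columns.
It chooses the intermediate orders at random, so that~\eqref{eq:budget} bounds the precision needed at each of them.
For a power of two \(s\leq n\), define
\[
    \log\Lambda_s=60\,(1+\lfloor\log n\rfloor)\,\frac ns\,\log K.
\]

\begin{algorithm}[t]
\caption{Componentwise backward stable solution of \(Ax=b\)}
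\label{alg:solver}
\begin{algorithmic}[1]
\REQUIRE A structurally nonsingular \(A\), a vector \(b\), and a power of two \(r\leq n\)
\ENSURE A vector \(\hat x\) satisfying~\eqref{eq:goal}
\STATE Compute \(\Pi\), \(D_1\), and \(D_2\) such that~\eqref{eq:assignment} holds. Let \(s_0=2^{\lfloor\log n\rfloor}\). \label{line:assign}
\STATE Draw \(N\) as in~\eqref{eq:N}. For \(s=r,2r,\ldots,s_0\), draw \(m_s\) uniformly from \(\{n+s,\ldots,n+2s-1\}\). \label{line:draw}
\STATE Resolve order \(m_{s_0}\) by inverting \(N_{m_{s_0}}\) with Lemma~\ref{lem:kernels}(b) and \(h=O(\log\Lambda_{s_0})\). \label{line:start}
\FOR{\(s=s_0/2,\,s_0/4,\ldots,r\)}
    \STATE Resolve order \(m_s\) from order \(m_{2s}\) by Lemma~\ref{lem:block} with \(\Lambda=\Lambda_s\). \label{line:block}
\ENDFOR
\FOR{\(m=m_r-1,\ldots,n\)}
    \STATE Resolve order \(m\) from order \(m+1\) by Lemma~\ref{lem:single}. \label{line:single}
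\ENDFOR
\STATE Form \(B=RN_nC\) by Lemma~\ref{lem:scale}, and compute \(H\) by Lemma~\ref{lem:kernels}(b). \label{line:invert}
\STATE Solve \(By=Rc\) by Algorithm~\ref{alg:refine} with \(\delta=u/8\), and round \(D_2C\hat y\) to \(p\) bits to obtain \(\hat x\). \label{line:final}
\STATE Return \(\hat x\) if it passes the residual test. Otherwise, go back to Line~\ref{line:draw}. \label{line:test}
\end{algorithmic}
\end{algorithm}

The residual test evaluates \(b-A\hat x\) and \(\abs{A}\abs{\hat x}\) with \(p+O(\log n)\) bits.
This is accurate enough to accept whenever \(\abs{b-A\hat x}\leq1.6u\abs{A}\abs{\hat x}\), and to reject whenever~\eqref{eq:goal} fails.
An attempt is also abandoned, and a new one begun at Line~\ref{line:draw}, if it meets an undefined operation or exceeds the time bound proved below.

\subsection{Componentwise stability}

\begin{theorem} \label{thm:main}
Let \(A\in\mathbb R^{n\times n}\) be structurally nonsingular, and let the nonzero entries of \(A\) and \(b\) have \(p\)-bit significands and exponents in \([-W,W]\).
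For every power of two \(r\leq n\), Algorithm~\ref{alg:solver} returns a vector \(\hat x\), with \(p\)-bit significands and unrestricted exponents, such that
\[
    (A+\Delta A)\hat x=b,\qquad\abs{\Delta A}\leq2u\abs{A}.
\]
The expected number of bit operations is
\begin{equation} \label{eq:cost}
    \Ot\Bigl(p\Bigl(r\,n^\omega+\frac nr\,\MM(n,r)\Bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Any returned vector has passed the residual test.
It therefore suffices to show that one attempt succeeds within the bound~\eqref{eq:cost} with probability at least \(4/5\).

Fix a matrix \(N\) for which the conclusions of Lemma~\ref{lem:good} hold.
The terms in~\eqref{eq:budget} are nonnegative, and \(m_s\) is uniform on \(s\) of the indices.
Hence the expectation of \(\log\norm{N_{m_s}^{-1}}\) is at most \(6(n/s)\log K\).
By Markov's inequality and a union bound over at most \(1+\lfloor\log n\rfloor\) values of \(s\), with probability at least \(9/10\) we have
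\begin{equation} \label{eq:depth}
    \norm{N_{m_s}^{-1}}\leq\Lambda_s\qquad\text{for all }s=r,2r,\ldots,s_0.
\end{equation}
Thus Lemma~\ref{lem:good} and~\eqref{eq:depth} hold together with probability at least \(4/5\), and we assume both.

Line~\ref{line:start} resolves order \(m_{s_0}\), because an absolute error of \(1/(4K)\) is sufficient by Lemma~\ref{lem:good}(b).
Since \(\Lambda_s\geq\Lambda_{2s}\geq K\), the hypothesis of Lemma~\ref{lem:block} holds in each execution of Line~\ref{line:block}.
Lemma~\ref{lem:single} then resolves all remaining orders down to \(n\).
The system in Line~\ref{line:final} satisfies~\eqref{eq:refine-hyp} by Lemmas~\ref{lem:good}(a) and~\ref{lem:scale}, so Theorem~\ref{thm:refine} applies to it.

By~\eqref{eq:N}, we have \(N_n=D_1\Pi\tilde AD_2\) with \(\abs{\tilde A-A}\leq(u/4)\abs{A}\).
The vector \(\tilde x=D_2C\hat y\) approximates \(x=\tilde A^{-1}b\) with relative errors at most \(u/8\), and \(\hat x\) is obtained from \(\tilde x\) by rounding to nearest.
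Therefore \(x=(I+\Delta_1)(I+\Delta_2)\hat x\), where \(\Delta_1\) and \(\Delta_2\) are diagonal, \(\norm{\Delta_1}\leq u/4\), and \(\norm{\Delta_2}\leq u\).
From \(b=\tilde Ax\) and \(u\leq1/8\), we obtain
\[
    \abs{b-A\hat x}\leq\bigl((1+u/4)^2(1+u)-1\bigr)\abs{A}\abs{\hat x}\leq1.6u\abs{A}\abs{\hat x}.
\]
Hence the test accepts \(\hat x\).

It remains to add up the costs, which are collected in Table~\ref{tab:cost}.
We have \(\log\Lambda_s=\Ot(pn/s)\), so Line~\ref{line:start} costs \(\Ot(pn^\omega)\).
In Line~\ref{line:block} we have \(t=m_{2s}-m_s<3s\) and \(s\geq r\).
By Lemma~\ref{lem:block}, each execution costs
\[
    \Ot\Bigl(pn^\omega+\Bigl(\frac sr\,\MM(n,r)+s^\omega\Bigr)\frac{pn}{s}\Bigr)
    =\Ot\Bigl(pn^\omega+p\,\frac nr\,\MM(n,r)\Bigr).
\]
Line~\ref{line:single} is executed fewer than \(2r\) times.
Line~\ref{line:assign} is covered by~\eqref{eq:cost}, because \(rn^2+n^3/r\geq2n^{5/2}\).
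Finally, the exponents of the scalings are polynomially bounded in \(n\), \(p\), and \(W\), by Lemma~\ref{lem:good}(b) and~(c).
The same is then true of all exponents arising in the \(O(n)\) iterations of Algorithm~\ref{alg:refine}.
Arithmetic on exponents thus contributes only a polylogarithmic factor.
\end{proof}

\subsection{Computational costs}

\begin{table}[t]
\centering
\caption{Bit operations in one attempt of Algorithm~\ref{alg:solver}, up to polylogarithmic factors.}
\label{tab:cost}
\begin{tabular}{l|cc}
\hline
Step & Number of executions & Cost of each\\
\hline
Assignment scaling (Line~\ref{line:assign}) & \(1\) & \(n^{5/2}\)\\
First inversion (Line~\ref{line:start}) & \(1\) & \(pn^\omega\)\\
Removing a block (Line~\ref{line:block}) & \(\leq\log n\) & \(pn^\omega+p(n/r)\MM(n,r)\)\\
Removing one row and column (Line~\ref{line:single}) & \(<2r\) & \(pn^\omega\)\\
Last inversion (Line~\ref{line:invert}) & \(1\) & \(pn^\omega\)\\
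Refinement and test (Lines~\ref{line:final} and~\ref{line:test}) & \(1\) & \(pn^2\)\\
\hline
\end{tabular}
\end{table}

The parameter \(r\) balances the two ways of removing the border.

\begin{corollary} \label{cor:exponents}
Under the assumptions of Theorem~\ref{thm:main}, a vector satisfying~\eqref{eq:goal} can be computed within each of the following expected numbers of bit operations:
\begin{enumerate}
\item[(a)] \(\Ot\bigl(p\,n^{3-(3-\omega)^2/(4-\omega)}\bigr)\), using any \(O(n^\omega)\) algorithm for square products;
\item[(b)] \(\Ot(p\,n^{2.686})\), using fast square and rectangular products.
\end{enumerate}
\end{corollary}

\begin{proof}
Partitioning into square blocks gives \(\MM(n,r)=O(n^2r^{\omega-2})\).
The two terms in~\eqref{eq:cost} then have the same order when \(r\) is within a factor of two of \(n^{(3-\omega)/(4-\omega)}\), which proves (a).
By~\cite{VXXZ}, we may take \(\omega=2.3716\), and \(\MM(n,r)=n^{2+o(1)}\) for \(r\leq n^{0.3213}\).
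For \(r\) within a factor of two of \(n^{0.3143}\), the two terms are \(O(n^{2.6859})\) and \(n^{2.6857+o(1)}\), which proves (b).
\end{proof}

The exponent in (a) is below \(3\) for every \(\omega<3\), and it is below \(2.97\) for Strassen's algorithm.
The bound \(9/4\) on the exponent of matrix multiplication announced in~\cite{OpenAI} would bring it below \(2.68\).
With conventional multiplication and \(r=1\), the cost is \(\Ot(pn^3)\).
Up to polylogarithmic factors, this is the cost of one LU factorization with normwise Ozaki-II updates.

\begin{remark}
The matrices \(R\), \(C\), and \(H\) in Line~\ref{line:invert} do not depend on \(b\), so they can be reused like a factorization.
Let a further right-hand side in the same format be chosen independently of the random bits.
By Lemma~\ref{lem:smooth}, its \(n\) numerators in Cramer's rule violate~\eqref{eq:event} with probability at most \(2n^3/(\varepsilon T)\leq1/n\).
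If they do not, and if~\eqref{eq:event} and~\eqref{eq:depth} held in the attempt that produced \(R\), \(C\), and \(H\), then Lines~\ref{line:final} and~\ref{line:test} solve the new system in \(\Ot(pn^2)\) bit operations.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that a componentwise backward stable solution does not require componentwise accurate matrix products.
For every structurally nonsingular system, and in the absence of overflow and underflow, a Las Vegas algorithm reaches a componentwise backward error of \(2u\) in subcubic expected time using normwise products.
Its cost is independent of the conditioning and polylogarithmic in the exponent range.
The number of bits in each product is fixed in advance by \(n\), \(p\), and the width of the remaining border, and the adaptation to the data takes place in the diagonal scalings.

We have not implemented the algorithm, and the constants in our analysis are far too large for practical use.
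Two theoretical questions also remain open.
One is whether the randomization can be removed.
The other is whether the cost can be reduced to \(\Ot(pn^\omega)\); the bound~\eqref{eq:cost} does not go below \(pn^{5/2}\), even if \(\omega=2\).

\end{document}
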